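# Optimal storage capacity of Hebbian networks with variable dilution: sequential versus synchronous updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-state networks whose Hamiltonian is the symmetrically diluted Hebbian interaction plus an arbitrary pattern-independent term. The patterns are i.i.d., centred and finite-valued, and the connectivity diverges. Retrieval means an extensive free-energy barrier in the order parameters. For every connection fraction $c\in[0,1]$ we determine the largest capacity $\alpha^*(c)$ of a sequential network of this kind, with no assumption on replica symmetry. No synchronous network exceeds $\alpha^*(c)$ in a state without two-cycles, whatever its gain, temperature and self-coupling. At $c=0$ cycles do not help either. For every $0<c<1$, however, some synchronous network retrieves in a two-cycle at a loading that no sequential network reaches. The networks that approach or exceed $\alpha^*$ have many states and a global control of the activity. Whether cycles help at $c=1$ is left open.

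## 1. Introduction

An old question about attractor networks is whether updating all neurons at once, rather than one at a time, changes what can be stored. The two rules have different stationary measures [1], and different replica-symmetric (RS) phase diagrams in the Little–Hopfield model [2]. Bollé, Erichsen and Verbeiren [3] compared them for three-state neurons over the whole range of dilution. They found that synchronous updating enlarges the retrieval region only marginally, unless self-coupling is added to a strongly diluted network. Their calculation assumes replica symmetry and discards two-cycles, and they suspected that the gain in maximal capacity from self-coupling comes from the first assumption.

Most rigorous work on the capacity concerns the binary, fully connected, sequential network. Barriers were established up to loadings $0.056$ by Newman [4] and $0.08$ by Talagrand [5]. The replica values are $0.137906$ [6] and, with one step of symmetry breaking, $0.138186$ [7]; see also [8]. The free energy of that network has recently been identified [9], and a numerical study of the formula gives $0.138198$ [10]. Non-convex Gaussian vector spin glasses have also been solved [11]. These works treat one Hamiltonian at a time, and they do not cover the indefinite Hebbian form that synchronous updating produces.

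Here we compare the two rules after optimizing everything except the Hebbian couplings. We find the sequential optimum exactly. We show that synchronous updating cannot improve on it without cycles. We then show that it does improve on it with cycles when $0<c<1$, but not when $c=0$. The optimization includes global pattern-independent terms, and our constructions use them.

The upper bound rests on one observation: the RS equations survive replica symmetry breaking, with an unknown *non-decreasing* transfer function and one inequality in place of an equality. RS equations for a general transfer function are classical [12,13]. We derive them after a weak random-field perturbation, a device related to those of [14,15]. The constructions combine Gordon's inequality [16] with an iteration of Bolthausen's type [17]. The equivalence of dilution and Gaussian noise is due to Sompolinsky [18].

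Section 2 defines the networks and states the results. Section 3 derives the mean-field equations and the upper bound. Section 4 constructs optimal networks, and Section 5 treats two-cycles. Section 6 contains concluding remarks. Three technical proofs are given in the appendix.

## 2. The multi-state Hebbian network

There are $N$ neurons with values in a finite set $\mathcal S\subset\mathbb R$. The entries $\xi_i^\mu$ of the $p\times N$ pattern matrix $\Xi$ are independent copies of a finite-valued variable $\xi$ with mean $0$ and variance $1$. For three-state patterns of activity $a$, the values are $0$ and $\pm a^{-1/2}$. The couplings are
$$J^c_{ij}=\frac{c_{ij}}{c_NN}\sum_\mu\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J^c_{ii}=0,$$
with independent Bernoulli$(c_N)$ variables $c_{ij}=c_{ji}$. We assume
$$c_N\to c\in[0,1],\qquad c_NN\to\infty,\qquad p/(c_NN)\to\alpha>0.$$
Put $\kappa=\sqrt{\alpha(1-c)}$ and $m_\mu(\sigma)=\xi^\mu\cdot\sigma/N$. The letter $C$ denotes constants, and w.h.p. means with probability tending to one.

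A *sequential* network has configurations $x=\sigma$, and a *synchronous* network has configurations $x=(\sigma,\tau)$. Their Hamiltonians are
$$H(\sigma)=-\tfrac12\,\sigma\cdot J^c\sigma+U_N(\sigma),\qquad H(\sigma,\tau)=-\sigma\cdot J^c\tau+U_N(\sigma,\tau).$$
Here $U_N$ is any deterministic function with $|U_N|\le CN$, symmetric in the second case. The synchronous rule draws the next state $\tau$ with probability proportional to $e^{-\beta H(\sigma,\tau)}$. An important special case is
$$U_N(\sigma,\tau)=\sum_i\big[b(\sigma_i)+b(\tau_i)-\alpha J_0\sigma_i\tau_i\big].\tag1$$
With $\mathcal S=\{-1,0,1\}$ and a quadratic gain function $b$, this is the model of [3] with self-coupling $J_0$.

We write $u=(\sigma+\tau)/2$ and $v=(\sigma-\tau)/2$, so that $\sigma\cdot J\tau=u\cdot Ju-v\cdot Jv$. In the sequential case we set $\tau=\sigma$.

Let $D(x,\xi^1)$ be any order parameter that changes by at most $C/N$ when its arguments change at one site. For $\epsilon\in(0,\infty]$ put
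$$V_\delta=\{x:\ D\le\delta,\ \ |m_\mu(\sigma)|,|m_\mu(\tau)|\le\epsilon+\delta\ \text{ for all }\mu\ge2\}.$$
Let $Z(A)=\sum_{x\in A}e^{-\beta H(x)}$. The network has a **retrieval state** if, for some $D$, $\epsilon$ and $\delta>0$, we have $\max\{m_1(\sigma),m_1(\tau)\}\ge\delta$ on $V_0$ and
$$Z(V_\delta\setminus V_0)<e^{-\delta N}Z(V_0)\quad\text{w.h.p.}$$
The choice $D=m_0-m_1(\sigma)$, $\epsilon=\infty$ gives the usual barrier around a pattern. An energy barrier at zero temperature is such a barrier for large $\beta$.

The state is **cycle-free** if, for each $\theta>0$, w.h.p. two independent Gibbs samples from $V_0$ satisfy $|v\cdot v'|\ge\theta N$ with exponentially small probability. This is a precise form of the non-cycle ansatz of [3].

Let $z$ be an independent standard Gaussian variable, $Y=\lambda\xi+z$ and $\hat\xi(Y)=E[\xi|Y]$. For a function $g$ of $Y$ put $m_g=E\xi g$, $k_g=Ezg$ and $q_g=Eg^2$. Define
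$$\mathcal A(\lambda,g)=\frac1{\lambda^2q_g}\left[\frac{1-c}{m_g^2}+\frac c{(m_g-\lambda k_g)^2}\right]^{-1},\qquad \alpha^*(c)=\sup\mathcal A(\lambda,g).\tag2$$
The supremum runs over $\lambda>0$ and non-decreasing square-integrable $g$ with $m_g>\lambda k_g$.

The function $\hat\xi$ is admissible. Indeed $m_{\hat\xi}-\lambda k_{\hat\xi}=(1+\lambda^2)E\hat\xi^2-\lambda^2$, which is positive because $\hat\xi$ is not linear. By Cauchy–Schwarz, $\alpha^*(0)=\sup_\lambda E\hat\xi^2/\lambda^2$.

**Theorem 1.** *A retrieval state can exist only if $\alpha\le\alpha^*(c)$, in each of the following cases:*

1. *the network is sequential;*
2. *it is synchronous and the state is cycle-free;*
3. *it is synchronous of the form (1), with $\alpha J_0\ge c\alpha+2\kappa$;*
4. *it is synchronous and $c=0$.*

**Theorem 2.** *For every $c\in[0,1]$ there are loadings arbitrarily close to $\alpha^*(c)$ at which some sequential network, and some synchronous network, has a retrieval state.*

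**Theorem 3.** *For every $0<c<1$, some synchronous network has a retrieval state at a loading $\alpha>\alpha^*(c)$.*

The networks in Theorems 2 and 3 have many equidistant states, a low temperature and a global permutation-invariant term $U_N$. By Theorem 1, the state in Theorem 3 is not cycle-free.

## 3. Mean-field theory without replicas

We need two lemmas, both proved in the appendix. Let $W$ be an independent GOE matrix with off-diagonal variance $1/N$, and put $J=\Xi^T\Xi/N+\kappa W$.

**Lemma 1.** *Let $A$ be a non-empty set of configurations, or of pairs of configurations, that depends only on the patterns. Replacing $J^c$ by $J-c\alpha I$ changes $N^{-1}\log Z(A)$ by $o(1)$ in probability.*

**Lemma 2.** *Take any random probability measure on vectors $e$ in a Euclidean unit ball. Tilt it by $\exp(\sum_{k\le n}n^{n+1-k}w_k\cdot e)$, where the $w_k$ are independent standard Gaussian vectors. Let $\Sigma_k$ be the covariance matrix of the measure obtained by averaging the normalized tilted measure over $w_{k+1},\dots,w_n$. Then $E\,\mathrm{tr}\,\Sigma_k^2\le Cn^{-1/2}$ for some $k\le n$, with $C$ absolute.*

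**Proposition 1.** *Let $c>0$, and suppose a retrieval state exists in one of the cases 1–3. Then there are $m,s>0$, $\chi\in[0,1)$ and a bounded non-decreasing Lipschitz function $G$ such that*
$$m=E\,\xi\,G(m\xi+sz),\qquad\chi=E\,G'(m\xi+sz),$$
$$s^2\ge\alpha\Big[1-c+\frac c{(1-\chi)^2}\Big]\,E\,G(m\xi+sz)^2.$$

Put $\lambda=m/s$ and $g(y)=G(sy)$. Then $m_g=m$ and $\lambda k_g=m\chi$, so $\alpha\le\mathcal A(\lambda,g)$. This gives Theorem 1 for $c>0$. We now prove the proposition.

*Preparation.* Rescale so that $\mathcal S\subset[-1,1]$, write $\beta$ for $2\beta$ in the synchronous case, and apply Lemma 1. Let $\Lambda$ be smooth and non-decreasing, equal to $0$ below $\delta/2$ and to $1$ above $\delta$. Subtract from the log-weights the penalty
$$KN\Big[\Lambda(D)+\sum_{\mu\ge2}\big(\Lambda(|m_\mu(\sigma)|-\epsilon)+\Lambda(|m_\mu(\tau)|-\epsilon)\big)\Big].$$
W.h.p. $H=O(N)$ uniformly, so for large $K$ the complement of $V_0$ has exponentially small mass. Now add the fields of Lemma 2 with $e=u/\sqrt N$. Let $n\to\infty$ so slowly that they change the log-weights by $o(N)$. Exponentially small events then remain so. The log-weight becomes
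$$L=N\sum_\mu\psi_\mu\big(m_\mu(u),m_\mu(v)\big)+\frac{\beta\kappa}2(u\cdot Wu-v\cdot Wv)-KN\Lambda(D)+L_0.$$
Here $L_0$ involves neither $\Xi$ nor $W$, and $\psi_1(m,m')=\beta(m^2-m'^2)/2$. The functions $\psi_2=\psi_3=\cdots$ are smooth and equal $\psi_1$ near the origin.

Brackets denote the Gibbs average. A bar denotes the Gibbs average followed by the average over $w_{k+1},\dots,w_n$. We claim that, in operator norm,
$$E\big\|\overline{(u-\bar u)(u-\bar u)^T}\big\|+E\big\|\overline{vv^T}\big\|=o(N).\tag3$$
Lemma 2 handles the first term. The second vanishes in case 1. In case 2 it is $o(N)$ because $\mathrm{tr}\langle vv^T\rangle^2=\langle(v\cdot v')^2\rangle$.

In case 3, increase the self-coupling by $o(1)$ beforehand, so that the full coupling matrix is w.h.p. positive semi-definite. Let $\nu$ be the Gibbs measure without the penalty. Its conditional laws are product measures, and its transition kernel is positive semi-definite by Schur's product theorem. Hence, in $L^2(\nu)$,
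$$\|F_1(\sigma)-F_2(\sigma)\|^2\le2\|F_1(\sigma)-F_2(\tau)\|^2\quad\text{for all }F_1,F_2.$$
Let $\varphi$ be a $[0,1]$-valued cutoff that equals $1$ on $V_0$, vanishes off $V_{\delta/2}$ and changes by $O(1/N)$ per site. Let $f=e\cdot v/\sqrt N$ for a unit vector $e$, and let $F$ be $\varphi$ or $\varphi f$. By the Efron–Stein inequality, $F$ is within squared distance $C\nu(V_\delta)/N$ of a function of $\sigma$, and also of a function of $\tau$. By the last display, $F(\sigma,\tau)$ is then equally close to $F(\tau,\sigma)$. Since $f$ is bounded and antisymmetric, $\|\varphi f\|^2\le C\nu(V_\delta)/N$, uniformly in $e$. This proves (3).

Below, $\approx$ means that the difference tends to zero in probability. The variables $\|\Xi\|/\sqrt N$ and $\|W\|$ have bounded moments of all orders, which lets us pass to expectations. We integrate by parts in a pattern entry using
$$|E\xi F(\xi)-EF'(\xi)|\le C\sup|F''|,\tag4$$
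where the supremum is over the convex hull of the values of $\xi$. Varying one entry changes $L$ by $O(1)$, so this supremum costs only a constant factor in Gibbs averages.

*Stability.* Let a superscript $\circ$ indicate one of two resamplings. Either a uniformly chosen pattern $\mu\ge2$ is resampled, or a uniformly chosen site $i$, meaning all $\xi_i^\mu$ and all $W_{ij}$ with $j\ne i$. A quantity $A$ is *stable* if $A^\circ\approx A$ in both cases.

By exchangeability, the expected relative entropy of the two barred measures is at most $E\,\overline{L-L^\circ}$. This is bounded. For a pattern, use $|\psi_\mu(m,m')|\le C(m^2+m'^2)$ and average over $\mu$. For a site,
$$L-L^\circ=\sum_\mu(\xi_i^\mu-\xi_i^{\mu\circ})\,(u_i,v_i)\cdot\nabla\psi_\mu+\beta\kappa\sum_{j\ne i}(W_{ij}-W_{ij}^\circ)(u_iu_j-v_iv_j)+O(1).$$
The fresh variables have mean zero. The other terms average over $i$ to at most $C(\|\Xi\|^2/N+\|W\|)$.

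Let $f=(\bar u^\circ-\bar u)\cdot(u-\bar u)/N$. For any $\theta>0$, the entropy inequality bounds $\theta|\bar u^\circ-\bar u|^2/N$ by the relative entropy plus $\log\overline{e^{\theta f}}$. The last term tends to zero by (3). Since $\theta$ is arbitrary, $\bar u/\sqrt N$ is stable.

Let $E_\mu$ denote the average over pattern $\mu$. For $\mu\ge2$ define
$$y_\mu=\sqrt N\,m_\mu(u),\qquad y^v_\mu=\sqrt N\,m_\mu(v),\qquad\eta_\mu=\xi^\mu\cdot E_\mu\bar u/\sqrt N,$$
and put
$$m=m_1(\bar u),\qquad q=|\bar u|^2/N,\qquad\varrho=\frac1p\sum_{\mu\ge2}\eta_\mu\bar y_\mu.$$
The $\eta_\mu$ are uniformly sub-Gaussian. Unless $\mu$ is the resampled pattern, Jensen's inequality gives $E(\eta_\mu-\eta_\mu^\circ)^2\le C(E|\bar u-\bar u^\circ|^2+1)/N$. So $\eta/\sqrt N$ is stable. The bound on $\|\Xi\|$ shows that $\bar y/\sqrt N$ is stable. Hence $m$, $q$ and $\varrho$ are stable. By (3), $m\ge\delta-o(1)$ and $q\ge\delta^2-o(1)$.

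*The patterns.* Let $\Theta$ be bounded and stable. For a uniformly chosen $\mu$ we may replace it by $E_\mu\Theta$, which does not depend on $\xi^\mu$. This gives $E\Theta(|\eta|^2/p-q)\to0$. Choosing $\Theta=\tanh(|\eta|^2/p-q)$ shows that $|\eta|^2/p\approx q$.

Let $\mathbf y_\mu=(y_\mu,y_\mu^v)$, so that $\sum_\mu|\mathbf y_\mu|^2\le\|\Xi\|^2$. We have
$$\sqrt N\,\partial L/\partial\xi_i^\mu=\beta(u_iy_\mu-v_iy_\mu^v)+O(|\mathbf y_\mu|^2/\sqrt N).$$
Apply (4) to the explicit factors $\xi_i^\mu$ in $\bar y_\mu$. With $S=u\cdot(u-\langle u\rangle)/N$ and $S^v=v\cdot(u-\langle u\rangle)/N$, this gives
$$E\,\Theta\,\eta_\mu\bar y_\mu=E\,\Theta\big[q+\beta\eta_\mu\,\overline{y_\mu S-y_\mu^vS^v}\big]+o(1).$$
The Taylor errors are at most $CN^{-1/2}E(1+|\eta_\mu|)(1+\overline{|\mathbf y_\mu|^2})$, which tends to zero on average over $\mu$. The sum $p^{-1}\sum\eta_\mu y_\mu$ is linear in $u$, so by (3) it is $\approx\varrho$. Likewise $p^{-1}\sum\eta_\mu y_\mu^v\approx0$. Therefore
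$$E\,\Theta\,(\varrho-q-\beta\bar S\varrho)\to0.\tag5$$

We also need the sign of $\varrho$. Let $\Theta\ge0$ and $F(y)=R\tanh(y/R)$. Applying (4) to the explicit factors $\xi_i^\mu$ in $\eta_\mu$, and using (3), gives
$$E\,\Theta\,\eta_\mu\overline{F(y_\mu)}=E\,\Theta\,q\,\big[\langle F'(y_\mu)\rangle+\beta\,\mathrm{Cov}(F(y_\mu),y_\mu)\big]+o(1).$$
The Gibbs covariance is non-negative because $F$ is increasing. Since $|y-F(y)|\le|y|^{3/2}R^{-1/2}$, we may let $R\to\infty$. Thus $\liminf E\Theta\varrho\ge0$.

*The neurons.* Let $i$ be the resampled site. Collect the variables $\xi_i^\mu$ ($\mu\ge2$) and $\sqrt NW_{ij}$ ($j\ne i$) in a vector $X$. Define coefficients
$$d_\mu=\frac{\varrho}{\max(q,\delta^2/2)}\frac{\eta_\mu}{\sqrt N},\qquad d_j=\frac{\kappa\bar u_j}{\sqrt N}.$$
They satisfy $|d|^2\approx s^2:=c\alpha\varrho^2/q+\kappa^2q$. The copies $d^\circ$ and $m^\circ$ are independent of $(\xi_i^1,X)$. Put $\zeta=d^\circ\cdot X$. For $h\in\mathbb R$, let $\Gamma(h)$ be the barred mean of $u_i$ for the log-weight
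$$L_h=L+\beta(h-m^\circ\xi_i^1-\zeta)\,u_i.$$
Then $|\Gamma|\le1$, $0\le\Gamma'\le\beta$ and $|\Gamma''|\le2\beta^2$. At $h=m^\circ\xi_i^1+\zeta$ we have $\Gamma=\bar u_i$, and $\Gamma'$ averages over $i$ to $\beta\bar S$. The tilt is tight, so relations $\approx$ remain valid under $L_h$.

Changing $\xi_i^1$ by $\Delta$ changes $L_h$ by a bounded amount. On $V_0$ this amount is
$$\beta\Delta\big[u_i(m_1(u)-m^\circ)-v_im_1(v)\big]+O(1/N)\approx0.$$
So $\Gamma$ is asymptotically unaffected by $\xi_i^1$.

Next let $\partial=d^\circ\cdot\nabla_X$. Then $\partial\zeta\approx s^2$. Stability, $\max_\mu|d_\mu|\approx0$ and (3) give
$$\partial L\approx\beta u_i\Big[\sum_\mu d_\mu m_\mu(u)+\kappa^2\,\bar u\cdot u/N\Big]\approx\beta s^2u_i.$$
Hence $\partial L_h\approx0$ and $\partial\Gamma(h)\approx0$. Let $\Theta$ be a continuous compactly supported function of $(m^\circ,q^\circ,\varrho^\circ,\xi_i^1)$. Integration by parts in $X$ gives, for real $\theta$,
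$$E\,\Theta\,(\zeta-\mathrm i\theta|d^\circ|^2)\,e^{\mathrm i\theta\zeta}\,\Gamma(h)\to0.\tag6$$
The error from (4) is at most $CE[\max_\mu|d_\mu^\circ|\,(1+|d^\circ|^2+\|\Xi\|^2/N)]=o(1)$. The same holds with $\Gamma$ replaced by $1$.

*The limit.* Take a subsequential limit in law of $(m,q,\varrho,\xi_i^1,\zeta,\Gamma)$, with $\Gamma$ in $C^1_{\rm loc}$, and condition on $(m,q,\varrho)$. Then $\xi$ has the pattern law and is independent of $\Gamma$. Let $G=E\Gamma$, which is non-decreasing.

Relation (6) is a linear differential equation in $\theta$. Its solution is
$$E[e^{\mathrm i\theta\zeta}\Gamma(h)\,|\,\xi]=e^{-\theta^2s^2/2}G(h).$$
Together with the version for $\Gamma=1$, this shows that $\zeta$ is $N(0,s^2)$, independent of $\xi$, and that $E[\Gamma|\xi,\zeta]=G$. Averaging over sites now gives $m=E\xi G(m\xi+\zeta)$ and, by Jensen's inequality, $q\ge EG(m\xi+\zeta)^2$.

With $\chi=EG'(m\xi+\zeta)$, relation (5) reads $\varrho(1-\chi)=q$. Since $q>0$ and $\varrho\ge0$, we get $\chi<1$ and $s^2=\alpha q[1-c+c(1-\chi)^{-2}]$. This proves Proposition 1. ∎

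*Extreme dilution.* Let $c=0$, with cycles allowed. Apply Lemma 2 to $e=(u,v)/\sqrt N$. Let $\mathbf m=(m_1(\bar u),m_1(\bar v))$, which stays away from zero, and let $Q$ be the Gram matrix of $(\bar u,\bar v)/\sqrt N$. Only stability under site resampling and the neuron step are needed. Repeat them for the mean of $(u_i,v_i)$, with
$$\boldsymbol\zeta=\kappa\sum_{j\ne i}W_{ij}(\bar u_j^\circ,\bar v_j^\circ),\qquad L_{\mathbf h}=L+\beta(\mathbf h-\mathbf m^\circ\xi_i^1-\boldsymbol\zeta)\cdot(u_i,-v_i).$$
The derivatives of $L_{\mathbf h}$ along both $\bar u^\circ$ and $\bar v^\circ$ cancel as before. In the limit $\boldsymbol\zeta\sim N(0,\alpha Q)$, and some function $\mathbf G$ of $\mathbf m\xi+\boldsymbol\zeta$ satisfies
$$\mathbf m=E\xi\mathbf G,\qquad Q\succeq E\mathbf G\mathbf G^T\succeq\mathbf m\mathbf m^T.$$
Solve $Q\ell=\mathbf m$, and define $\lambda>0$ by $\ell\cdot\mathbf m=\alpha\lambda^2$. Then $\mathbf m\xi+\boldsymbol\zeta$ is $\mathbf mY/\lambda$ plus independent noise. Averaging $\ell\cdot\mathbf G$ over that noise gives a function $g(Y)$ with $q_g\le\alpha\lambda^2=m_g$. By Cauchy–Schwarz, $\alpha\lambda^2\le E\hat\xi^2$. This completes the proof of Theorem 1. ∎

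## 4. Optimal networks and retrieval properties

*The optimal transfer function.* Fix $\underline\lambda>0$ and let $\alpha_0$ be the supremum of $\mathcal A$ over $\lambda\ge\underline\lambda$. It is attained. Indeed $\mathcal A\le\lambda^{-2}$, and Helly's theorem applies to a maximizing sequence with $q_g=1$; the moments $m_g,k_g$ converge and $q_g$ can only drop. Choose a maximizer $(\lambda_0,g)$ with $q_g=1$ and $\lambda_0$ as large as possible.

Put $\chi_0=\lambda_0k_g/m_g\in(0,1)$. The first-order condition says that $g$ is the $L^2$ projection, onto the non-decreasing functions, of a positive multiple $f$ of
$$E[\xi-\theta_0\lambda_0z\,|\,Y]=(1+\theta_0\lambda_0^2)\hat\xi-\theta_0\lambda_0Y,\qquad\theta_0=\frac{c}{c+(1-c)(1-\chi_0)^3}.\tag7$$
In the quantile variable, this projection is the slope of a greatest convex minorant [19]. So $Eg=0$ and $g$ is continuous. It equals $f$ on the *contact set* $\{y:E[(f-g)1_{Y>y}]=0\}$ and is locally constant elsewhere. The function $f$ is Lipschitz, bounded above at $+\infty$ and bounded below at $-\infty$. Hence $g$ is Lipschitz and bounded.

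Let $q(\rho)=E\,g(\lambda_0\xi+z)g(\lambda_0\xi+z')$, where $z,z'$ have correlation $\rho$. Consider the function $y\mapsto E\,g(\sqrt\rho\,y+\sqrt{1-\rho}\,z)$ at $\lambda=\lambda_0/\sqrt\rho$. It has the same $m$ and $\lambda k$ as $g$, and second moment $q(\rho)$. So its value of $\mathcal A$ is $\alpha_0\rho/q(\rho)$. By the choice of $\lambda_0$,
$$q(\rho)>\rho\qquad(0<\rho<1).\tag8$$

For $\lambda$ near $\lambda_0$, let $g_\lambda$ be the non-decreasing function for which $g_\lambda(Y)$ has the same law as at $\lambda_0$. Write $m(\lambda),k(\lambda)$ for its moments. The quantiles of $Y$ move with the Lipschitz velocity $\hat\xi$. So the $g_\lambda$ are uniformly Lipschitz and $\partial_\lambda g_\lambda=-\hat\xi g_\lambda'$. It follows that $m$ and $k$ are $C^1$, with
$$m'=E[g_\lambda'\,\mathrm{Var}(\xi|Y)],\qquad k'=-\lambda m'.\tag9$$
In particular $m'>0$. For $(\lambda,\alpha)$ near $(\lambda_0,\alpha_0)$ define
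$$\mathcal E(\lambda)=\frac{m^2}2+\frac12\min_{0<\chi<1}\Big[\frac{c\alpha}{1-\chi}+\kappa^2\chi+\frac{k^2}\chi\Big].$$
From now on $\chi$ denotes the minimizer, $s=k/\chi$ and $r=\sqrt{c\alpha}/(1-\chi)$. Then $s^2=r^2+\kappa^2$, that is, $\alpha[(1-c)s^{-2}+c(s-k)^{-2}]=1$. Comparison with (2) shows that
$$\mathcal E'=m'\,(m-\lambda s)\quad\text{has the sign of}\quad\mathcal A(\lambda,g_\lambda)-\alpha.\tag{10}$$

*Energy bounds.* Let $\Omega$ be the set of permutations of the vector whose entries are the $i/(N+1)$-quantiles of $g(Y)$.

For use in Section 5 we include a second component. Let $\phi$ be Lipschitz, and suppose $\tilde g_\lambda=\phi\circ g_\lambda$ satisfies $Eg_\lambda\tilde g_\lambda=0$ and $E\tilde g_\lambda^2=1$. These conditions do not depend on $\lambda$. The moments $\tilde m,\tilde k$ of $\tilde g_\lambda$ obey the analogue of (9). For $u\in\Omega$ and $t\ge0$ put $\tilde u=\phi(u)$, coordinatewise, and
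$$E_t(u)=\frac{u\cdot Ju-t\,\tilde u\cdot J\tilde u}{2N},\qquad M(u)=\max_{\mu\ge2}|m_\mu(u)|,$$
$$\mathcal E_t=\mathcal E-\tfrac t2\mathcal B,\qquad\mathcal B=\tilde m^2+c\alpha+\omega\tilde k^2,\qquad\omega=r^2/s^2.$$
We take $t=0$ unless $0<c<1$.

**Proposition 2.** *There are $\epsilon,\gamma,C_0>0$ and a neighbourhood of $(\lambda_0,\alpha_0)$ in which, for every small $t$, the following hold w.h.p.*

*(a) Uniformly over $\lambda$ and over $u\in\Omega$ with $m_1(u)=m(\lambda)$ and $M(u)\le3\epsilon$,*
$$E_t(u)\le\mathcal E_t(\lambda)+C_0t^2-\gamma M(u)^2+o(1).$$

*(b) Some $u\in\Omega$ has $m_1(u)=m(\lambda_0)+o(1)$, $M(u)=o(1)$ and $E_t(u)\ge\mathcal E_t(\lambda_0)-o(1)$.*

The proof is in the appendix.

**Lemma 3.** *Let $\alpha$, $t$ and $\lambda_-<\lambda_0$ be close enough to $\alpha_0$, $0$ and $\lambda_0$. Suppose that*
$$\mathcal E_t(\lambda_-)+C_0t^2<\mathcal E_t(\lambda_0).\tag{11}$$
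*Then some synchronous network has a retrieval state at loading $\alpha$. If $t=0$, so does some sequential network.*

*Proof.* Fix $\lambda_+>\lambda_0$ inside the neighbourhood. At $\alpha=\alpha_0$, the function $\mathcal E$ is strictly decreasing on $[\lambda_0,\lambda_+]$, by (10) and the choice of $\lambda_0$. Define $V_\delta$ with the $\epsilon$ of Proposition 2 and
$$D=\max\{m(\lambda_-)-m_1(u),\ m_1(u)-m(\lambda_+)\}.$$
Let $\Omega_2$ be the set of pairs $(\sigma,\tau)$ with $u\in\Omega$ and $v=\pm\sqrt t\,\tilde u$. On $\Omega_2$ we have $\sigma\cdot(J-c\alpha I)\tau=2NE_t(u)+\text{const}$.

A point of $\Omega_2$ near the boundary of $V_0$ has $m_1(u)$ near $m(\lambda_-)$, or $m_1(u)$ near $m(\lambda_+)$, or $M(u)\ge\epsilon/2$. In each case (a) puts $E_t(u)$ below $\mathcal E_t(\lambda_0)$ by a fixed margin. The point given by (b) lies strictly inside $V_0$.

Take $U_N=K\,\mathrm{dist}(\cdot,\Omega_2)^2$, and let $\mathcal S$ be a grid of mesh $1/K$ covering the coordinates of $\Omega_2$. W.h.p. the interaction is $C\sqrt N$-Lipschitz. Rounding the point of (b) to the grid therefore costs energy $O(N/K)$. Configurations farther than $K^{-1/3}\sqrt N$ from $\Omega_2$ pay at least $K^{1/3}N$. Closer ones gain at most $CK^{-1/3}N$ over the nearest point of $\Omega_2$.

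So for large $K$ and small $\delta$, the set $V_\delta\setminus V_0$ is an extensive energy barrier. For large $\beta$ it is a free-energy barrier, and Lemma 1 transfers it to $J^c$. For a sequential network use $\Omega$ in place of $\Omega_2$. ∎

*Proof of Theorem 2.* Take $t=0$ and $\alpha$ slightly below $\alpha_0$. Then $\mathcal E'(\lambda_0)>0$ by (10), so (11) holds for $\lambda_-$ near $\lambda_0$. Finally, $\alpha_0\to\alpha^*$ as $\underline\lambda\to0$. ∎

*Special cases.* For binary patterns and $c=1$, a numerical evaluation of (2) gives about $0.1382$. This value is not used in any proof. Compared with [10], it indicates that the Hopfield network is already very nearly optimal.

For three-state patterns with $a\ge1/3$ we have $Ee^{x\xi}\le e^{x^2/2}$. By the entropy inequality, $E\hat\xi^2$ is at most twice the mutual information of $\xi$ and $Y$, hence at most $\log(1+\lambda^2)$. Thus $\alpha^*(0)=1$.

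For $a>1/3$ the approach to this limit is singular:
$$\alpha^*(c)=1-(4+o(1))\Big(\frac{3c}{2\kappa_4^2}\Big)^{1/4}\quad(c\to0),\qquad\kappa_4=\frac1a-3.$$
To see this, note that $E[\xi-\lambda z|Y]$ is orthogonal to $Y$ and equals $\kappa_4\lambda^3(Y^3-3Y)/6+o(\lambda^3)$ in $L^2$. Let $g$ have unit norm and make an angle $\vartheta$ with $Y$. Then $\mathcal A\to1$ forces $\lambda,\vartheta\to0$, and (2) gives
$$\frac1{\mathcal A}\ge1-c+(1+o(1))\Big[\lambda^2+\vartheta^2+\frac{6c}{\kappa_4^2\lambda^4\vartheta^2}\Big].$$
Equality is approached by adding to $Y$ a small multiple of a Lipschitz truncation of $Y^3-3Y$. Minimizing the bracket gives the formula. The fourth root is consistent with the different behaviour found in [3] at $c=0.01$ and at $c=0$.

## 5. Two-cycles

We now prove Theorem 3. Let $0<c<1$. As $\lambda\to0$,
$$\mathcal A(\lambda,g)\le\frac{\|E[\xi-\lambda z|Y]\|^2}{c\lambda^2}=O(\lambda^2).$$
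So for small $\underline\lambda$, the pair $(\lambda_0,g)$ is a global maximizer and $\alpha_0=\alpha^*$. Set $\alpha=\alpha^*$. At $\lambda_0$ we then have $\chi=\chi_0$, and
$$\omega=\frac c{c+(1-c)(1-\chi_0)^2}<\theta_0.\tag{12}$$
This strict inequality is the source of the gain. It requires both pattern noise and dilution noise.

We claim that $\phi$ can be chosen with $\mathcal B'(\lambda_0)<0$. Let $\pi$ be the density of $Y$. At $\lambda_0$, with $\tilde g=\phi\circ g$,
$$\tilde k=\int\phi'(g)\,\pi\,dg,\qquad\tilde m'=\int\phi'(g)\,\pi\,\mathrm{Var}(\xi|Y=y)\,dg,\qquad Eg\tilde g=\int\phi'(g)\,E[g1_{Y>y}]\,dg.$$
The measure $dg$ is non-zero, absolutely continuous and carried by the contact set. There $E[g1_{Y>y}]=E[f1_{Y>y}]$, which is a positive multiple of $E[\xi1_{Y>y}]-\theta_0\lambda_0\pi(y)$. In particular $Eg\tilde g=Ef\tilde g$.

These three linear functionals of $\phi$ are independent. Otherwise the functions
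$$1,\qquad\mathrm{Var}(\xi|Y=y),\qquad E[\xi1_{Y>y}]/\pi(y)$$
would satisfy a linear relation on a set of positive measure. By analyticity it would hold everywhere. But as $y\to\infty$ the second function is positive and exponentially small, while the third is asymptotic to $(\max\xi)/y$.

We may therefore choose $\phi$ with $Eg\tilde g=0$, $\tilde k=1$ and $\tilde m'$ as negative as we wish. Then $Ef\tilde g=0$, which means $\tilde m=\theta_0\lambda_0\tilde k$. By (9),
$$\mathcal B'(\lambda_0)=2\lambda_0(\theta_0-\omega)\,\tilde k\,\tilde m'+\omega'\tilde k^2.$$
By (12) this is negative for a suitable choice. Normalizing $E\tilde g^2=1$ preserves the sign, and the claim follows.

The function $m-\lambda s$ is $C^1$, non-positive by (10), and zero at $\lambda_0$. Hence $\mathcal E(\lambda)-\mathcal E(\lambda_0)=o((\lambda-\lambda_0)^2)$. Take $\lambda_-=\lambda_0-Kt$ with $K|\mathcal B'(\lambda_0)|>2C_0$. Then
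$$\mathcal E_t(\lambda_-)+C_0t^2-\mathcal E_t(\lambda_0)=\Big(C_0-\frac K2|\mathcal B'(\lambda_0)|+o(1)\Big)t^2<0$$
for small $t>0$. So (11) holds at $\alpha^*$, and by continuity at a slightly larger loading. Lemma 3 completes the proof. ∎

In this state each neuron alternates between values close to $u_i+\sqrt t\,\phi(u_i)$ and $u_i-\sqrt t\,\phi(u_i)$.

## 6. Concluding remarks

We have determined the optimal capacity of sequential Hebbian networks at every dilution. The same number bounds all cycle-free synchronous states, with or without replica symmetry breaking. Whatever such a state gains from self-coupling can therefore be matched, to any accuracy, by redesigning a sequential network. Two-cycles give a strictly larger optimal capacity when $0<c<1$, and no gain at $c=0$.

Several questions remain. We have not computed the synchronous optimum for $0<c<1$, and the first-order gain of Section 5 vanishes at $c=1$. We do not know whether the global term in $U_N$ can be removed from the constructions. Nor do our results decide the conjecture of [3] at a fixed gain parameter, since they compare optima over all networks.

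## Appendix

**Proof of Lemma 1.** Condition on the patterns, and let $\xi_i$ be the $i$-th column of $\Xi$. The variables $(c_{ij}/c_N-1)\,\xi_i\cdot\xi_j/N$, $i<j$, are independent and centred. On average their variances sum to $O(N)$, and their absolute third moments sum to $O(N/\sqrt{c_NN})$. The first three derivatives of $\log Z(A)$ in a coupling are bounded. So $\log Z(A)$ has conditional variance $O(N)$, and Lindeberg's method replaces these variables by Gaussians at cost $o(N)$.

The Gaussian variances are $(\kappa^2+o(1))(1+B_{ij})/N$, where $B_{ij}=(\xi_i\cdot\xi_j)^2/p-1$ and $B_{ii}=0$. Removing $B$ changes the covariance of the Hamiltonian by a bounded number of terms $N^{-1}\sum B_{ij}e_ie_j'$ with bounded $e_i,e_j'$. By Gaussian interpolation, the cost is $O(\|B\|)+o(N)$.

Along a cycle of four distinct sites, the variables $\xi_i\cdot\xi_j/\sqrt p$ converge with all moments to independent standard Gaussians. Hence $E\,\mathrm{tr}B^4=o(N^4)$ and $\|B\|=o(N)$. Finally, $\sum_i|J_{ii}-c\alpha|=o(N)$. ∎

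**Proof of Lemma 2.** Let $t_k=n^{n+1-k}$. Let $\mathcal F_k$ be generated by the original measure and $w_1,\dots,w_k$. Fix an $\mathcal F_{k-1}$-measurable unit vector $a$. Let $F(x)$ be the log-partition function with an additional field $xa$, and $\bar F=E[F|\mathcal F_k]$. Both are convex and $1$-Lipschitz. By the Gaussian Poincaré inequality, the conditional standard deviation of $F(x)$ is at most $2t_k/n$.

For $f=a\cdot e-\bar F'(0)$, Jensen's inequality gives $e^{x\langle|f|\rangle}\le\langle e^{xf}\rangle+\langle e^{-xf}\rangle$. Therefore
$$E\langle|f|\rangle\le\frac{\log2+6t_k/n}x+E[\bar F'(x)-\bar F'(-x)].$$
The additional field shifts the $N(0,t_k^2)$ variable $t_kw_k\cdot a$, so the last term is at most $2x/t_k$. Taking $x=t_k/\sqrt n$ gives $E\,a\cdot\Sigma_ka\le Cn^{-1/2}$.

Since $\mathrm{tr}\,\Sigma_{k-1}\le1$, it follows that $E\,\mathrm{tr}\,\Sigma_{k-1}\Sigma_k\le Cn^{-1/2}$. The first and second moments of the averaged measures are bounded martingales in $k$. So some $k$ has $E\,\mathrm{tr}(\Sigma_k-\Sigma_{k-1})^2\le C/n$. The two bounds prove the lemma. ∎

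**Proof of Proposition 2(a).**

*Reduction to Gaussian patterns.* Fix $\epsilon'>0$, which is sent to zero after $N\to\infty$. Let $\psi$ be smooth and equal to $m^2/2$ for $|m|\le\epsilon'$, with
$$0\le\psi\le m^2/2,\qquad|\psi'|\le\min(|m|,2\epsilon'),\qquad|\psi''|\le1.$$
W.h.p. the set $S=\{\mu\ge2:|m_\mu(u)|>\epsilon'\}$ has bounded size for every $u$. Up to $\epsilon'$, the contribution of the patterns $\mu\ge2$ to $E_t(u)$ is at most
$$\sum_{\mu\in S}\big[w_\mu m_\mu(u)-\tfrac12w_\mu^2\big]+\sum_{\mu\notin S,\,\mu\ge2}\big[\psi(m_\mu(u))-t\psi(m_\mu(\tilde u))\big].$$
Here $w$ lies in a finite grid, $|w_\mu|\le3\epsilon$ and $M(u)^2-\epsilon'\le|w|^2\le C$.

Condition on $\xi^1$. Fix $S$ and $w$, and maximize the resulting bound over the $u$ with $|m_1(u)-m(\lambda)|\le\epsilon'$. Call the maximum $F$. We use the inequality of [20],
$$\|(F-EF)_+\|_j\le C\sqrt j\,\|V_+^{1/2}\|_j\qquad(j\ge2).$$
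Here $V_+$ is the sum, over the independent variables, of the mean squared decrease of $F$ when that variable is resampled. Evaluating at the maximizer gives $V_+=O(N^{-1}\log N)$ in every $L^j$. There are polynomially many choices of $S$, so it suffices to bound $EF$.

Restrict $u$ to an $\epsilon'\sqrt N$-net of size $(C/\epsilon')^N$, and replace the maximum by a free energy at inverse temperature $\beta'$. Interpolate the rows outside $S\cup\{1\}$ to Gaussian rows, using (4) and $\sum_\mu|\psi'(m_\mu)|^3\le2\epsilon'\sum_\mu m_\mu^2$. The total error is
$$C\big(\epsilon'+\beta'^{-1}\log(1/\epsilon')+\beta'^2\epsilon'\big)+o(1).$$
It vanishes with $\epsilon'$ if $\beta'=\epsilon'^{-1/3}$.

Next move into $S$ the boundedly many Gaussian rows with $|m_\mu(\tilde u)|>\epsilon'$, dropping their negative terms. This only increases $R:=|w|$. On the remaining Gaussian block $\Xi'$, replace $\psi$ by $m^2/2$, which can only increase the bound.

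Let $\vartheta=\tilde k/s$. The contribution of $\Xi'$ is at most
$$\max_{\hat r\le C}\ \max_{|w_1|=\hat r}\ \min_{w_2}\Big[\frac{w_1\cdot\Xi'u-t\,w_2\cdot\Xi'\tilde u}N-\frac{\hat r^2}2+\frac t2(\vartheta^2\hat r^2+c\alpha)\Big],$$
where $w_2=\vartheta w_1+e$ with $e\perp w_1$ and $|e|^2=c\alpha$. The resulting max–min is $C/\sqrt N$-Lipschitz in the standard Gaussian variables. It changes by $O(1/N)$ with each of the $O(N)$ other variables. It is thus exponentially concentrated, and we may again fix $S$, $w$ and $\hat r$.

*Comparison.* We use Gordon's inequality [16] in the following form. Let $X_{ij},X'_{ij}$ be Gaussian arrays with equal means. Suppose their increments have equal variances when $i$ is fixed, and those of $X'$ are at least as large otherwise. Then $E\max_i\min_jX_{ij}\le E\max_i\min_jX'_{ij}$.

The Gram matrix $P$ of $(w_1,w_2)$ and the Gram matrix $Q=I+o(1)$ of $(u,\tilde u)/\sqrt N$ are constant on the index set. We compare the terms containing $\Xi'$ and $W$ with
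$$X'=\frac{w_1\cdot\gamma_1-t\,w_2\cdot\gamma_2}{\sqrt N}+\frac{Z_1\cdot u-t\,Z_2\cdot\tilde u}N.$$
The rows of $(\gamma_1,\gamma_2)$ and $(Z_1,Z_2)$ are independent centred Gaussian pairs. Their covariances are $Q$ and $P+\kappa^2Q+\mathrm{diag}(C_1t^2,0)$ respectively.

For two indices, let $\delta P$ and $\delta Q$ be the Gram matrices minus the matrices of cross products. Put $(t_1,t_2)=(1,-t)$. Then $N$ times the original increment variance, minus $N$ times that of $X'$, equals
$$-\sum_{a,b}t_at_b\,\delta Q_{ab}\,(2\delta P_{ab}+\kappa^2\delta Q_{ab})-2C_1t^2\delta Q_{11}.\tag{13}$$
This vanishes if $u=u'$. In general the diagonal entries of $\delta P,\delta Q$ are non-negative, $2\delta P_{11}=|w_1-w_1'|^2$, and $|\delta P_{12}|,|\delta P_{21}|\le C|w_1-w_1'|$.

Let $\Phi'=\phi$. Since $u'$ is a permutation of $u$,
$$N|\delta Q_{21}|=\Big|\sum_i\big[\Phi(u_i')-\Phi(u_i)-\phi(u_i)(u_i'-u_i)\big]\Big|\le C|u-u'|^2.$$
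Thus $|\delta Q_{21}|\le C\delta Q_{11}$, and likewise for $\delta Q_{12}$. So (13) is non-positive for large $C_1$ and small $t$. Gordon's inequality applies with $i=(u,w_1)$ and $j=w_2$.

*Evaluation.* Suppose first that $\hat r\ge r/2$. Let $\varphi$ be the angle between $w_1$ and $\gamma_2$. After minimizing over $e$, the first term of $X'$ is asymptotically at most
$$\sqrt{c\alpha}\,\big[(\hat r-t\sqrt{c\alpha})\sin\varphi+t\hat r|\vartheta\cos\varphi|\big]\le\hat r\sqrt{c\alpha}-tc\alpha+Ct^2.$$

Put $\hat s^2=\hat r^2+R^2+\kappa^2+C_1t^2$. Add the negligible term $\hat s\lambda(m_1(u)-m)$, and use $-m_1(\tilde u)^2\le\tilde m^2-2\tilde m\,m_1(\tilde u)$. Site $i$ then contributes $\hat sy_iu_i-t\zeta_i\phi(u_i)$, where
$$y_i=\lambda\xi_i^1+\Big(Z_{1i}+\sum_{\mu\in S}w_\mu\xi_i^\mu\Big)\Big/\hat s,\qquad\zeta_i=Z_{2i}+\tilde m\xi_i^1.$$
Let $\mathcal G$ be a primitive of $g_\lambda$ and $\mathcal G^*$ its Legendre transform. Since $g_\lambda$ is Lipschitz,
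$$yu\le\mathcal G(y)+\mathcal G^*(u)-(u-g_\lambda(y))^2/C.$$
So the contribution of site $i$ is at most $\hat s\mathcal G(y_i)+\hat s\mathcal G^*(u_i)-t\zeta_i\tilde g_\lambda(y_i)+Ct^2\zeta_i^2$.

The average of $\mathcal G^*(u_i)$ is constant on $\Omega$ and tends to $\lambda m+k-E\mathcal G(Y)$. The other terms obey the law of large numbers. Because $\mathrm{Var}\,Z_{1i}\ge s^2/4$, Gaussian smoothing lets us replace the non-Gaussian rows in $S$ by Gaussian ones. The cost is at most $C\sum|w_\mu|^3\le C\epsilon R^2$, the sum being over those rows. Altogether the bound is
$$\frac{m^2}2+\Big\{\hat r\sqrt{c\alpha}-\frac{\hat r^2+R^2}2+\hat sk\Big\}-\frac t2\Big[\tilde m^2+c\alpha+\frac{2\vartheta\hat r^2\tilde k}{\hat s}-\vartheta^2\hat r^2\Big]+C(t^2+\epsilon R^2).$$
Since $\hat sk\le\chi(\hat s^2+s^2)/2$, the first two terms sum to at most
$$\mathcal E(\lambda)-\frac{1-\chi}2\big[(\hat r-r)^2+R^2\big]+Ct^2.$$
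The square bracket differs from $\mathcal B$ by at most $C(|\hat r-r|+R^2+t^2)$. For small $\epsilon$ and $t$, the negative quadratic term absorbs the errors, and (a) follows.

If $\hat r<r/2$, bound the terms containing $t$ by $Ct$. The Berry–Esseen theorem in Wasserstein distance bounds the non-Gaussian error by $C\epsilon$, since $\mathcal G$ is Lipschitz. The deficit $(1-\chi)r^2/8$ absorbs both. ∎

**Proof of Proposition 2(b).** We use the state evolution theorem of [21]. Let $A_0$ be an $n\times n$ symmetric matrix with independent, centred entries of variance $1/n$, such that the entries of $\sqrt nA_0$ are uniformly sub-Gaussian. Let
$$z^j=A_0x^j-\sum_{l<j}b_{jl}x^l.$$
Here $x^j$ is a coordinatewise Lipschitz function of the earlier $z^l$ and of independent sub-Gaussian side information with a limiting empirical law. The coefficient $b_{jl}$ is the limiting mean of $\partial x^j/\partial z^l$. Suppose the limiting Gram matrices of the $x^j/\sqrt n$ are non-singular. Then the joint empirical law converges in quadratic Wasserstein distance. In the limit the $z^j$ are centred Gaussian with that Gram matrix as covariance, and independent of the side information.

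Let $A$ consist of the rows $\mu\ge2$ of $\Xi/\sqrt N$. Start from $u^0=g(\lambda_0\xi^1+z^0)$, with an independent standard Gaussian vector $z^0$, and set $u^{-1}=y^{-1}=0$. Iterate
$$(1-\chi)y^j=Au^j-\chi y^{j-1},$$
$$\zeta^j=A^Ty^j-\frac{c\alpha}{1-\chi}u^j+\kappa Wu^j-\kappa^2\chi u^{j-1},\qquad u^{j+1}=g(\lambda_0\xi^1+\zeta^j/s).$$
After rescaling, this is the scheme above for the block matrix with blocks $W$, $A^T$, $A$ and an independent GOE block. The matrix is applied alternately to $(u^j,0)$ and $(0,y^j)$, and its diagonal is negligible. The Gram matrices are non-singular by induction, because each new field has a non-degenerate Gaussian innovation and $g$ is not constant. If $c=0$ we omit $A$. The iterates are then independent of the patterns $\mu\ge2$, whose contribution to $E_0$ is non-negative.

In the limit each $\zeta^j$ is $N(0,s^2)$ and independent of $\xi^1$. The overlaps $\rho_j$ of successive iterates satisfy $\rho_1=q(0)>0$ and $\rho_{j+1}=q(\rho_j)$. By (8), $\rho_j\to1$. Up to errors that vanish as $j\to\infty$, we therefore have $Au=y$ and
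$$(A^TA+\kappa W)u=\zeta+\Big(\frac{c\alpha}{1-\chi}+\kappa^2\chi\Big)u.$$
Since $u\cdot\zeta/N\to sk=k^2/\chi$, this gives $E_0(u^j)\to\mathcal E(\lambda_0)$.

Now replace the last input $u^j$ by $\tilde u^j$. The vectors $A\tilde u^j-\vartheta y^{j-1}$ and $W\tilde u^j-\kappa\vartheta u^{j-1}$ have standard Gaussian limits. Their covariances with $y^{j-1}$ and $\zeta^{j-1}$ are multiples of $\tilde u^j\cdot u^{j-1}/N$, which tends to $Eg\tilde g=0$. Hence $\tilde u\cdot W\tilde u/N\to0$ and $|A\tilde u|^2/N\to c\alpha+\vartheta^2r^2$. It follows that $\tilde u\cdot J\tilde u/N\to\mathcal B(\lambda_0)$.

Wasserstein convergence also gives $M(u^j)=o(1)$ and $\mathrm{dist}(u^j,\Omega)=o(\sqrt N)$. Take the nearest point of $\Omega$ and let $j\to\infty$ slowly. ∎
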